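\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}.}

\title{A Short Convergence Proof for\\ Riemannian Proximal Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and complete proof of the convergence theorem for the Riemannian proximal algorithm of Wang et al.\ (2020). After parallel transport, each step satisfies one linear identity, from which descent, the gradient bound and criticality of limit points all follow. For the update formula that Wang et al.\ analyze, we obtain their constants with no curvature hypothesis. For the explicit exponential-map update on Hadamard manifolds, the same proof gives the theorem with a curvature factor in the gradient bound. Counterexamples show that this factor, and two provisos missing from the original statement, cannot be dropped. We also derive their policy improvement bound directly from the Bellman equation.
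\end{abstract}

\section{Introduction}

Many reinforcement learning methods improve a policy by maximizing a surrogate return near the current policy. Trust region policy optimization \citep{trpo} and constrained policy optimization \citep{cpo} are well-known examples. \citet{rppo} proposed Riemannian proximal policy optimization (RPPO), in which the policy is a Gaussian mixture model (GMM) with parameters on a manifold. Their main result, Theorem~1, is a convergence guarantee for a proximal method applied to $f=g-h+\varphi$, with $g$ smooth and $h,\varphi$ convex. Their proof adapts the Euclidean analysis of \citet{kw}. It goes through a majorant on the tangent space, and it omits the criticality of limit points.

Proximal gradient methods on manifolds have since been studied in detail. \citet{feng} analyzed an intrinsic method on Hadamard manifolds. For $h=0$, \citet[Lemma~4.7]{convex} obtained descent from two Riemannian cosine inequalities, and \citet{ferreira} did the same for projections. The gradient bound of \citet[Lemma~4.8]{nonconvex} uses a separate transport estimate, under bounded curvature and compact sublevel sets. The closest work is that of \citet{amaral}, who treated the three-term objective on Hadamard manifolds by triangle comparison and limiting subdifferentials. They allow non-convex $\varphi$, and they take monotone steps that are smaller than $1/L$ and bounded away from zero.

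Here we replace the majorant, the cosine inequalities and the transport estimate by the identity
\[
\alpha(\nabla g-u+v)=-Hw,\qquad H=H^{\top}\succeq I,
\]
where $w$ is the step, $\alpha$ is the step size, and $u,v$ are subgradients of $h,\varphi$. Its inner product with $w$ gives descent, its norm gives the gradient bound, and its limit gives criticality. The ingredients are known. Adding three first-order inequalities is the usual Euclidean descent argument. Writing a difference of logarithms through the Hessian of the squared distance appears in \citet{alimisis}. Our treatment of small steps is a trapping argument of the kind used by \citet{absil}. Our contribution is to make one identity carry the whole proof.

The theorem cannot be proved word for word, because it is false as printed. Strict decrease can fail at a critical point, and limit points need not be critical if the steps are summable. In addition, the algorithm subtracts a tangent vector from a point, which has to be given a meaning on a curved space. With the meaning used in the original analysis, we prove all the printed inequalities. With the meaning used in the later literature, the last inequality is false, and we prove a replacement whose dependence on curvature has the right order.

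\section{Preliminaries}

\subsection{Reinforcement learning}

Consider a Markov decision process with bounded rewards, discount factor $\gamma\in[0,1)$ and initial distribution $\rho_0$. A policy $\pi$ has value function $v_\pi$, advantage function $A_\pi$, state transition operator $P_\pi$, and discounted visit frequencies $\rho_\pi=\sum_{t\ge0}\gamma^t\rho_0P_\pi^t$. We write $\rho(V)$ for the integral of a function $V$ against $\rho$, so the return is $J(\pi)=\rho_0(v_\pi)$. For two policies, let $\bar A_{\mu,\nu}(s)=E_{a\sim\mu(\cdot\mid s)}A_\nu(s,a)$.

\subsection{Riemannian space}

As in \citet{rppo}, $M$ is a complete, connected, finite dimensional Riemannian manifold on which every exponential map has a smooth global inverse $\log_x=\exp_x^{-1}$. Thus geodesics are unique, $d(x,y)=\|\log_xy\|$, and closed bounded sets are compact. The function $\psi_z(x)=\frac12d^2(x,z)$ is smooth in $(x,z)$, with $\nabla\psi_z(x)=-\log_xz$.

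We identify the tangent spaces along a geodesic by parallel transport. In particular $\log_yx=-\log_xy$, and $\nabla g$ is $L$-Lipschitz if $\|\nabla g(y)-\nabla g(x)\|\le Ld(x,y)$. Convexity is meant along geodesics, and $v\in\partial\varphi(x)$ means that $\varphi(\theta)\ge\varphi(x)+\ip{v}{\log_x\theta}$ for all $\theta$.

If the sectional curvature is non-positive, $M$ is a Hadamard manifold. The Hessian comparison theorem \citep[Chapter~11]{lee} then gives
\begin{equation}\label{eq:hess}
\Hess\psi_z\succeq I.
\end{equation}
If the curvature lies in $[-\kappa^2,0]$, it also gives $\Hess\psi_z(x)\preceq(1+\kappa d(x,z))I$.

\section{Gaussian mixture policy functions}

The policy improvement bound concerns centered mixtures $\mu=\sum_i\omega_i\mathcal N(0,S_i)$ and $\nu=\sum_j\omega'_j\mathcal N(0,S'_j)$, whose weights and positive definite covariances depend on the state. Following \citet{rppo}, define
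\[
B_{TV}(\mu,\nu)=\min_c\sum_{i,j}c_{ij}\cdot\tfrac32\min\{1,\|S_i^{-1}S'_j-I\|_F\},
\]
where $c$ ranges over the couplings of $\omega$ and $\omega'$. Put $B^\pi_{TV}(\mu,\nu)=\rho_\pi(B_{TV}(\mu,\nu))$ and $D^\pi_{W_2}(\mu,\nu)=\rho_\pi(W_2(\mu,\nu))$. Here $W_2$ may be the Wasserstein distance or its discrete version for mixtures, since we use only $W_2(\pi,\pi)=0$.

\section{Analysis of the Riemannian proximal method}

\subsection{Convergence for a class of non-convex problems}

Let $f=g-h+\varphi$. The hypotheses are those of \citet{rppo}. We take $L>0$ because the conclusions divide by $L$.

\stmt{Assumption 1} (a) $g$ is $C^1$ with $L$-Lipschitz gradient. (b) $h:M\to\mathbb R$ is convex and continuous. (c) $\varphi:M\to(-\infty,\infty]$ is convex, proper and lower semi-continuous. (d) $f$ attains a finite minimum $f^*$.

\medskip
A point $\theta$ is \emph{critical} if $\nabla g(\theta)-u+v=0$ for some $u\in\partial h(\theta)$ and $v\in\partial\varphi(\theta)$.

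\stmt{Algorithm 1} Start from $\theta_0\in M$. At step $k$, take $\alpha_k\in(0,1/L]$ and $u_k\in\partial h(\theta_k)$, put $p_k=\nabla g(\theta_k)-u_k$, and let
\begin{equation}\label{eq:alg}
\theta_{k+1}\in\argmin_{\theta\in M}\Big\{\varphi(\theta)+\frac1{2\alpha_k}d^2(\theta,z_k)\Big\},
\qquad z_k=\text{``}\theta_k-\alpha_kp_k\text{''}.
\end{equation}

The subtraction can be carried out in normal coordinates at either end of the step, and we treat both choices at once:
\begin{itemize}
\item[(I)] \emph{Implicit:} $\log_{\theta_{k+1}}z_k=\log_{\theta_{k+1}}\theta_k-\alpha_kp_k$. No curvature hypothesis is made.
\item[(E)] \emph{Explicit:} $\log_{\theta_k}z_k=-\alpha_kp_k$. Here we assume that $M$ is a Hadamard manifold.
\end{itemize}
In Euclidean space both are ordinary subtraction. Define
\[
w_k=\log_{\theta_k}\theta_{k+1},\qquad
v_{k+1}=\frac{\log_{\theta_{k+1}}z_k}{\alpha_k},\qquad
H_k=\begin{cases}I&\text{for (I)},\\ \int_0^1\Hess\psi_{z_k}(\exp_{\theta_k}tw_k)\,dt&\text{for (E)}.\end{cases}
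\]
The operator $H_k$ is symmetric, and $H_k\succeq I$ by \eqref{eq:hess}. Let $\lambda_k$ be its largest eigenvalue.

\stmt{Lemma 1} Under Assumption 1, we have $v_{k+1}\in\partial\varphi(\theta_{k+1})$ and
\begin{align}
\alpha_k(p_k+v_{k+1})&=-H_kw_k,\label{eq:id}\\
f(\theta_k)-f(\theta_{k+1})&\ge\frac{\ip{H_kw_k}{w_k}}{2\alpha_k}\ge\frac{\|w_k\|^2}{2\alpha_k}.\label{eq:descent}
\end{align}

For (I), identity \eqref{eq:id} reads $\theta_{k+1}=\exp_{\theta_k}(-\alpha_k(\nabla g(\theta_k)-u_k+v_{k+1}))$. This is exactly the update formula on which \citet{rppo} base their analysis, and our proof applies to every sequence that obeys it with $v_{k+1}\in\partial\varphi(\theta_{k+1})$. Choice (E) is the update of \citet{amaral}. As in the original theorem, $\nabla f(\theta_{k+1})$ denotes $\nabla g(\theta_{k+1})-u_{k+1}+v_{k+1}$.

\stmt{Theorem 1} Let Assumption 1 hold, and let $\{\theta_k\}$ be generated by Algorithm 1.

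(a) The values $f(\theta_k)$ converge, and $f(\theta_{k+1})<f(\theta_k)$ unless $\theta_{k+1}=\theta_k$ is a critical point. If $\sum_k\alpha_k=\infty$, every limit point of $\{\theta_k\}$ is critical.

(b) For every $N\ge0$,
\begin{equation}\label{eq:steps}
\sum_{k=0}^Nd^2(\theta_k,\theta_{k+1})\le\frac{2(f(\theta_0)-f^*)}L.
\end{equation}
If moreover $\|u_{k+1}-u_k\|\le M_hd(\theta_k,\theta_{k+1})$ for all $k$, then
\begin{equation}\label{eq:grad}
\sum_{k=0}^N\frac{\|\nabla f(\theta_{k+1})\|^2}{(L+M_h+\sqrt{\lambda_k}/\alpha_k)^2}\le\frac{2(f(\theta_0)-f^*)}L.
\end{equation}

Lemma 1 and Theorem 1 are proved in the Appendix.

The gradient bound printed by \citet{rppo} is \eqref{eq:grad} with $\lambda_k=1$. This is the value of $\lambda_k$ for (I) on every $M$, and for (E) on flat $M$. For (E) with curvature in $[-\kappa^2,0]$, we have $\lambda_k\le1+\kappa r_k$, where $r_k$ is the largest distance from $z_k$ to a point of the segment $[\theta_k,\theta_{k+1}]$.

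\subsection{Lower bound of policy improvement}

For completeness we also prove the second theorem of \citet{rppo}. It is independent of Theorem 1.

\stmt{Lemma 2} The total variation distance between centered GMMs satisfies $D_{TV}(\mu,\nu)\le B_{TV}(\mu,\nu)$.

\stmt{Theorem 2} Let $\pi,\pi'$ be centered GMM policies and let $\beta>0$. Suppose that $\tilde\pi$ maximizes $F(\mu)=\beta\rho_\pi(\bar A_{\mu,\pi})-D^\pi_{W_2}(\mu,\pi)$ over a class of centered GMM policies containing $\pi$. Then
\[
J(\pi')-J(\pi)\ge-2M^{\tilde\pi}B^{\pi'}_{TV}(\pi',\tilde\pi)+\frac1\beta D^\pi_{W_2}(\tilde\pi,\pi)-\frac{2\gamma\epsilon}{1-\gamma}B^\pi_{TV}(\tilde\pi,\pi),
\]
where $M^{\tilde\pi}=\sup_{s,a}|A_{\tilde\pi}(s,a)|$ and $\epsilon=\sup_s|\bar A_{\tilde\pi,\pi}(s)|$.

\medskip
The original proofs quote bounds of \citet{devroye} and \citet{cpo}. In the Appendix we derive what is needed from the classical Hellinger estimate and the value difference identity underlying \citet{kakade}. The splitting at $\tilde\pi$ is that of \citet{rppo}, who credit \citet{marwil}.

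\subsection{Existence of the update}

Theorem 1 concerns any sequence that the algorithm generates, so its proof needs no existence result. We record one to show that the implicit choice is not vacuous.

\stmt{Lemma 3} Let $M$ be a Hadamard manifold, let Assumption 1 hold, and let $\varphi(\theta_k)<\infty$. Then a next iterate exists for both (I) and (E).

\medskip
The proof is in the Appendix.

\section{Counterexamples}

\subsection{The provisos in part (a)}

Take $M=\mathbb R$, $g=h=0$ and $\varphi(\theta)=|\theta|$. From $\theta_0=0$ the sequence is constant, so the values do not decrease strictly. Given any summable steps, start from $\theta_0=1+\sum_k\alpha_k$. Then $\theta_{k+1}=\theta_k-\alpha_k$ tends to $1$, which is not critical. Hence $\sum_k\alpha_k=\infty$ is exactly the condition on the steps under which the claim about limit points holds.

\subsection{The curvature factor for the explicit update}

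Fix $\kappa\ge16$ and put $\eta=\kappa^{-2}$. Give $\mathbb R^2$ the metric
\[
dt^2+G(t)^2ds^2,\qquad G(t)=1-\eta+\sqrt{t^2+\eta^2}.
\]
We have $G\ge1$, $|G'|\le1$ and $0<G''\le\kappa^2$. So the metric is complete, and its curvature $-G''/G$ lies in $[-\kappa^2,0)$. Both coordinate axes are unit speed geodesics, and the curvature equals $-\kappa^2$ along $t=0$.

Let $g(t,s)=-s$ and $h=0$. In the orthonormal frame $(\partial_t,\partial_s/G)$, the Hessian of $g$ has zero diagonal and off-diagonal entries $G'/G^2$. We may therefore take $L=\alpha_0=1$ and $M_h=0$. From $\theta_0=(0,0)$, choice (E) gives $z_0=(0,1)$.

The convex function $D(t)=\psi_{z_0}(t,0)$ has $D'(0)=0$. Along $t=0$, a normal Jacobi field vanishing at $z_0$ is proportional to $\sinh\kappa r$, where $r$ is the distance from $z_0$. Hence $D''(0)=\kappa\coth\kappa>\kappa$, and we can choose $a\in(0,1)$ with $c:=D'(a)>\kappa a$. Set
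\[
\varphi(t,0)=c|t-2a|,\qquad\varphi(t,s)=+\infty\quad(s\ne0).
\]
Assumption 1 holds, with $f^*=0$ and $f(\theta_0)=2ac$. The derivative of $c|t-2a|+D(t)$ vanishes at $a$, so $\theta_1=(a,0)$. Every subgradient of $\varphi$ at $\theta_1$ has $\partial_t$-component $-c$, and $\nabla g$ is orthogonal to $\partial_t$. Whichever subgradient is used, it follows that
\[
\|\nabla f(\theta_1)\|^2\ge c^2>\frac\kappa2\,(f(\theta_0)-f^*).
\]
The printed bound with $N=0$ asserts $\|\nabla f(\theta_1)\|^2\le8(f(\theta_0)-f^*)$, so it fails for (E). Since $\lambda_0\le1+2\kappa$, inequality \eqref{eq:grad} replaces $8$ by at most $2(1+\sqrt{1+2\kappa})^2$. This has the right order in $\kappa$.

\section{Conclusion}

The convergence theorem for RPPO follows from the single identity \eqref{eq:id}. The proof needs no majorant, no lower curvature bound, no compact sublevel sets and no positive lower bound on the steps. The implicit update has the original constants on every manifold of Section 2.2. The explicit update, which we analyzed on Hadamard manifolds only, has the same guarantees apart from an unavoidable curvature factor in the gradient bound.

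\appendix
\section*{Appendix}

\subsection*{1. Proof of Lemma 1}

Write $x=\theta_k$, $y=\theta_{k+1}$, $v=v_{k+1}$, and drop the other indices. Given $\theta\in M$, let $y_t=\exp_y(t\log_y\theta)$ for $0<t\le1$. Minimality of $y$ and convexity of $\varphi$ give
\[
0\le t(\varphi(\theta)-\varphi(y))+(\psi_z(y_t)-\psi_z(y))/\alpha.
\]
Dividing by $t$ and letting $t\to0$ shows that $v=-\nabla\psi_z(y)/\alpha\in\partial\varphi(y)$.

For (I) we have $\alpha v=-w-\alpha p$, which is \eqref{eq:id}. For (E), the fundamental theorem of calculus along the segment from $x$ to $y$ gives $\alpha(p+v)=\nabla\psi_z(x)-\nabla\psi_z(y)=-Hw$.

Integrating $\nabla g$ along this segment gives $g(y)-g(x)\le\ip{\nabla g(x)}{w}+\frac L2\|w\|^2$. The subgradient inequalities give $h(x)-h(y)\le-\ip uw$ and $\varphi(y)-\varphi(x)\le\ip vw$. We add these three and use \eqref{eq:id}, $L\le1/\alpha$ and $H\succeq I$:
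\[
f(y)-f(x)\le\ip{p+v}{w}+\frac L2\|w\|^2=-\frac{\ip{Hw}{w}}{\alpha}+\frac L2\|w\|^2\le-\frac{\ip{Hw}{w}}{2\alpha}.\qquad\square
\]

\subsection*{2. Proof of Theorem 1}

We may assume $f(\theta_0)<\infty$. Otherwise (b) is trivial, and for (a) we start from $\theta_1$.

\emph{Part (b).} Let $s_k=\ip{H_kw_k}{w_k}^{1/2}$. Summing \eqref{eq:descent} gives $\sum_{k=0}^Ns_k^2\le2(f(\theta_0)-f^*)/L$. Since $\|w_k\|\le s_k$, this proves \eqref{eq:steps}. It also proves \eqref{eq:grad}, because \eqref{eq:id} and $H_k^2\preceq\lambda_kH_k$ give
\[
\|\nabla f(\theta_{k+1})\|=\|p_{k+1}-p_k-H_kw_k/\alpha_k\|\le(L+M_h+\sqrt{\lambda_k}/\alpha_k)\,s_k.
\]

\emph{Part (a).} By \eqref{eq:descent}, the values decrease to a limit $\bar f\ge f^*$, and the decrease is strict unless $w_k=0$. In that case $\theta_{k+1}=\theta_k$ is critical by \eqref{eq:id}.

Now let $\sum_k\alpha_k=\infty$, and let $\bar\theta$ be a limit point. We claim that for every $\varepsilon>0$ some $k$ satisfies both $d(\theta_k,\bar\theta)<\varepsilon$ and $\|w_k\|<\varepsilon\alpha_k$. Suppose that this fails for some $\varepsilon$, and put
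\[
E_k=d(\theta_k,\bar\theta)+\frac4\varepsilon(f(\theta_k)-\bar f)\ge0.
\]
Whenever $E_k<\varepsilon$ we have $\|w_k\|\ge\varepsilon\alpha_k$, so \eqref{eq:descent} gives
\[
E_{k+1}\le E_k+\|w_k\|-2\|w_k\|\le E_k-\varepsilon\alpha_k.
\]
Some $E_k$ is below $\varepsilon$, since $\bar\theta$ is a limit point. By induction $E_k\to-\infty$, a contradiction.

The claim provides a sequence of indices, not necessarily distinct, along which $\theta_k\to\bar\theta$ and $\|w_k\|/\alpha_k\to0$, and hence $\theta_{k+1}\to\bar\theta$. Along it $u_k$ is bounded, because $\|u_k\|\le\max_{d(\theta,\theta_k)\le1}h(\theta)-h(\theta_k)$. So we may assume $u_k\to u$. The operators $H_k$ are bounded as well, since for (E) the points $z_k$ stay bounded and $\psi$ is smooth. By \eqref{eq:id}, $v_{k+1}\to u-\nabla g(\bar\theta)$. The subgradient inequalities pass to the limit by lower semi-continuity. Thus $u\in\partial h(\bar\theta)$ and $u-\nabla g(\bar\theta)\in\partial\varphi(\bar\theta)$, so $\bar\theta$ is critical. \hfill$\square$

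\subsection*{3. Proof of Lemma 2}

Let $q,q'$ be the densities of $\mathcal N(0,S)$ and $\mathcal N(0,S')$, and let $\sigma_l>0$ be the eigenvalues of $S^{-1}S'$. Simultaneous diagonalization gives $(\int\sqrt{qq'})^2=\prod_l2\sqrt{\sigma_l}/(1+\sigma_l)$. Applying Cauchy--Schwarz to $|q-q'|=|\sqrt q-\sqrt{q'}|(\sqrt q+\sqrt{q'})$, we get
\[
D_{TV}(q,q')^2\le1-\prod_l\frac{2\sqrt{\sigma_l}}{1+\sigma_l}\le\sum_l\frac{(\sqrt{\sigma_l}-1)^2}{1+\sigma_l}\le\sum_l(\sigma_l-1)^2\le\|S^{-1}S'-I\|_F^2.
\]
The last step is $\operatorname{tr}(X^2)\le\|X\|_F^2$. Also $D_{TV}\le1$. For any coupling $c$ we have $\mu-\nu=\sum_{i,j}c_{ij}(\mathcal N(0,S_i)-\mathcal N(0,S'_j))$, and the triangle inequality finishes the proof. \hfill$\square$

\subsection*{4. Proof of Theorem 2}

For any policy $\sigma$ and bounded $V$, telescoping gives
\begin{equation}\label{eq:tel}
\rho_0(V)=\rho_\sigma(V-\gamma P_\sigma V).
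\end{equation}
For $\delta=v_\mu-v_\nu$, the Bellman equation gives $\delta-\gamma P_\mu\delta=\bar A_{\mu,\nu}$, and $\rho_0(\delta)=J(\mu)-J(\nu)$.

First take $(\mu,\nu)=(\pi',\tilde\pi)$, and use \eqref{eq:tel} with $V=\delta$ and $\sigma=\pi'$. Since $\bar A_{\tilde\pi,\tilde\pi}=0$, Lemma 2 gives
\[
J(\pi')-J(\tilde\pi)=\rho_{\pi'}(\bar A_{\pi',\tilde\pi}-\bar A_{\tilde\pi,\tilde\pi})\ge-2M^{\tilde\pi}B^{\pi'}_{TV}(\pi',\tilde\pi).
\]
Next take $(\mu,\nu)=(\tilde\pi,\pi)$ and $\sigma=\pi$. The Bellman identity implies $\|\delta\|_\infty\le\epsilon/(1-\gamma)$. With $F(\tilde\pi)\ge F(\pi)=0$ and Lemma 2, we obtain
\[
J(\tilde\pi)-J(\pi)=\rho_\pi(\bar A_{\tilde\pi,\pi})+\gamma\rho_\pi((P_{\tilde\pi}-P_\pi)\delta)
\ge\frac1\beta D^\pi_{W_2}(\tilde\pi,\pi)-\frac{2\gamma\epsilon}{1-\gamma}B^\pi_{TV}(\tilde\pi,\pi).
\]
The theorem is the sum of these two inequalities. \hfill$\square$

\subsection*{5. Proof of Lemma 3}

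On a Hadamard manifold, the proximal map $\operatorname{prox}_{\alpha\varphi}(z)=\argmin(\varphi+\psi_z/\alpha)$ of a proper, convex, lower semi-continuous function is everywhere defined, single-valued and non-expansive \citep[Section~2.2]{bacak}. This settles (E).

For (I), let $x=\theta_k$ and drop the other indices. Let $B$ be the closed ball about $x$ of radius $R$, where $R^2>2\alpha(f(x)-f^*)$. Let $\varphi_B$ equal $\varphi$ on $B$ and $+\infty$ elsewhere. The map
\[
y\mapsto\operatorname{prox}_{\alpha\varphi_B}(z(y)),\qquad z(y)=\exp_y(\log_yx-\alpha p),
\]
is continuous from $B$ to $B$, so it has a fixed point $y$ by Brouwer's theorem. Lemma 1, applied with $\varphi_B$, gives $d^2(x,y)\le2\alpha(f(x)-f^*)<R^2$. Thus $y$ is interior to $B$. It is therefore a local, and hence global, minimizer of the convex function $\varphi+\psi_{z(y)}/\alpha$. \hfill$\square$

\end{document}
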